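\documentclass{llncs}

\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\def\Z{{\mathbb{Z}}}
\def\opt{{\mathrm{O}\textsc{pt}}}
\def\G{{\cal G}}
\def\nxt{{\mathrm{next}}}
\def\EE{{\mathsf{E}}}

\allowdisplaybreaks

\begin{document}

\title{On the Impact of Predictability in Best Response Dynamics:\\ Deterministic Schedules and Circuit Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In linear congestion games, best responses performed in random order reach the price of anarchy $5/2$, up to any $\epsilon>0$, in expected polynomial time. We ask whether a deterministic order, fixed independently of the game, can do the same, and we show that this is a question about circuit lower bounds.
Consider a schedule that is computable in polynomial time and activates each of the $n$ players every $n^{O(1)}$ steps, fairly or not. Suppose that, in every linear congestion game and from every state, it reaches a fixed approximation ratio $\alpha<4$ in time polynomial in the size of the game. We prove that then $\EE=\mathsf{DTIME}(2^{O(\ell)})$ requires circuits of exponential size, and hence $\mathsf{P}=\mathsf{BPP}$.
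Conversely, under a fixed tie-breaking rule, there is a perfectly fair deterministic schedule that reaches $5/2+\epsilon$ in polynomial time. It can be made computable in polynomial time if $\EE$ requires nondeterministic circuits of exponential size.
The first result rests on an unconditional construction: if the activation times have small circuits, then a game of polynomial size can compute them while it is being played, and use them to stay at ratio $4-o(1)$.
Finally, we show that no deterministic schedule approaches $5/2$ in a time depending on $n$ alone: for $n\geq 9$, every finite sequence of activations leaves some game above ratio $2.58$ throughout.
\end{abstract}

\centerline{{\bf Keywords}: Congestion Games, Best Response Dynamics, Price of Anarchy, Derandomization.}

\section{Introduction}
In a congestion game each of $n$ selfish players chooses a set of resources and pays the sum of their delays, which grow with the number of users. The quality of a state is measured by its approximation ratio, that is, its total cost divided by the minimum possible one. We consider linear delays, for which every Nash equilibrium has a small approximation ratio. Equilibria, however, may be exponentially far away. The guarantee is thus useful only if the players attain it much earlier, and whether they do depends on the order in which they move. The simplest way of fixing an order is a \emph{schedule}: a sequence of players written down in advance, with no knowledge of the game. In this work we study how good a schedule can be.

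{\bf Related work.}
Best response dynamics in congestion games converge to pure Nash equilibria, as shown by Rosenthal \cite{R73}. For linear delays the worst approximation ratio of an equilibrium, known as the price of anarchy, is $5/2$ \cite{AAE05,CK05}. Computing an equilibrium is PLS-complete, and convergence may take exponentially many steps \cite{FPT04,ARV08}.

The cost of an equilibrium can be reached much faster. If the moving player is the one with the largest gain, or is drawn at random, then the ratio $5/2+\epsilon$ is attained after a polynomial (expected) number of best responses. This follows from arguments developed by Goemans et al.\ \cite{GMV05}, Awerbuch et al.\ \cite{AAEMS08} and Roughgarden \cite{R15}. The first rule needs to inspect the game and the second one needs randomness. Awerbuch et al.\ \cite{AAEMS08} also obtained fast convergence under a mere liveness condition when players ignore small improvements, and showed that with exact best responses a suitably chosen live schedule keeps the cost very high for an exponential time.

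For exact best responses, Fanelli et al.\ \cite{FFM12} proved that $O(\log\log n)$ rounds, in each of which every player moves once, give a constant ratio. The closest work to ours, and our starting point, is that of Fanelli, Moscardelli and Skopalik \cite{FMS11}. They showed that the ratio is $O(\beta)$ if in each round every player moves between $1$ and $\beta$ times, and they constructed games and schedules of this kind with ratio $\Omega(\beta^{1-\epsilon})$ for an exponential time. Their upper bound loses a constant factor with respect to the price of anarchy. Their lower bound, like that of \cite{AAEMS08}, chooses the schedule together with the game, and so does not limit what a well designed schedule can achieve.

Among other related results, one round starting from the empty state has ratio exactly $2+\sqrt5$ \cite{CMS12,BFFM11}. Konda et al.\ \cite{KCGM22} bound the efficiency of any fixed number of rounds in submodular resource allocation games. Feldman et al.\ \cite{FST17} compare state dependent rules for selecting the mover by the quality of the final equilibrium.

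{\bf Our Contribution.}
We show that reaching the price of anarchy requires a property different from fairness: the schedule must be hard to compute. Say that a family of schedules, one for each $n$, is \emph{$\alpha$-efficient} if it reaches ratio $\alpha$ in every linear congestion game, from every state, in time polynomial in the size of the game. Say that it is \emph{live} if it activates every player every $n^{O(1)}$ steps, and \emph{explicit} if it is computable in polynomial time. For every constant $5/2<\alpha<4$ we prove
\[
\begin{array}{c}\EE\text{ requires exponential}\\ \text{nondeterministic circuits}\end{array}
\ \Longrightarrow\
\begin{array}{c}\text{an explicit, live and}\\ \alpha\text{-efficient family exists}\end{array}
\ \Longrightarrow\
\begin{array}{c}\EE\text{ requires}\\ \text{exponential circuits.}\end{array}
\]
The two outer statements are the standard hypotheses used to obtain $\mathsf{AM}=\mathsf{NP}$ and $\mathsf{P}=\mathsf{BPP}$, respectively. Hence, replacing the random order of play by an explicit live schedule would derandomize all of $\mathsf{BPP}$.

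The first implication is Theorem \ref{thm:ub}. It also shows, with no hypothesis, that there is a family, not known to be explicit, in which every player moves once per round and which is $(5/2+\epsilon)$-efficient for all $\epsilon>0$. Here ties are broken by a fixed rule.

The second implication, Theorem \ref{thm:barrier}, is our main result. It follows from an unconditional lower bound (Theorem \ref{thm:succinct}). Take any live schedule with no immediate repetitions, however unfair, whose activation times are computed by a circuit of size $n^\gamma$, where $\gamma>0$ is an absolute constant. Then a game of size polynomial in $n$ stays at ratio $4-o(1)$ along the whole schedule, which may be exponentially long. If the game is allowed to be polynomial in the length of the schedule, neither liveness nor small circuits are needed: every finite schedule leaves some game at ratio $25/9-o(1)$, and at ratio $4-o(1)$ if its length is at most $2^{n^{1/13}}$ (Theorem \ref{thm:any}). These lower bounds concern exact best responses, hold however ties are broken, and use asymmetric games with coefficients of polynomially many bits.

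As in \cite{FMS11}, we first build a costly sequence of moves in which the movers are indifferent, and then enforce it through resources of negligible cost. The difficulty is that the schedule is no longer ours to choose. The indifferent moves must fit an arbitrary order. Moreover, a small game cannot store the order, so it has to compute it in real time, using whichever players happen to be active.

The paper is organized as follows. Section \ref{sec:model} contains the definitions. Section \ref{sec:predict} gives the upper bound and the lower bound for arbitrary schedules. Section \ref{sec:explicit} deals with schedules that are easy to compute, and Section \ref{sec:conclusion} lists some open questions.

\section{Model and Definitions}\label{sec:model}

A \emph{linear congestion game} $\G$ has players $[n]=\{1,\ldots,n\}$, with $n\geq2$, a set $E$ of resources, and a strategy set $\Sigma_i\subseteq 2^E$ for each player $i$. Resource $e$ has delay $f_e(x)=a_ex+b_e$, where $a_e,b_e$ are nonnegative integers. The \emph{size} $\|\G\|\geq n$ is the number of bits of a description that lists all strategies and gives the coefficients in binary. Logarithms are in base $2$.

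In a state $S=(s_1,\ldots,s_n)$, let $n_e(S)$ be the number of players using $e$. Player $i$ pays $c_i(S)=\sum_{e\in s_i}f_e(n_e(S))$, and the social cost is $C(S)=\sum_ic_i(S)$. Its minimum $\opt$ is attained at $S^*=(s_1^*,\ldots,s_n^*)$, and the \emph{approximation ratio} of $S$ is $C(S)/\opt$. When a player changes strategy, the potential $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}f_e(j)$ changes exactly as her cost does \cite{R73}. Clearly $\Phi(S)\leq C(S)$. Every state satisfies \cite{CK05,R15}
\begin{equation}\label{eq:smooth}
\sum_{i=1}^n c_i(S_{-i},s_i^*)\leq \frac53\,\opt+\frac13\,C(S).
\end{equation}
A \emph{best response} of $i$ in $S$ is a strategy $s\in\Sigma_i$ minimizing $c_i(S_{-i},s)$. Her \emph{gain} is the amount she saves by adopting it.

\begin{definition}[Schedules and Runs]
A schedule is a finite or infinite sequence $\sigma=(\sigma_1,\sigma_2,\ldots)$ of players. A run along $\sigma$ is a sequence of states $S^0,S^1,\ldots$ in which $S^t$ is obtained from $S^{t-1}$ by a best response of player $\sigma_t$. The run is canonical if the mover keeps her strategy whenever it is a best response, and otherwise takes the first best response in her list.
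\end{definition}

We denote the length of a finite schedule by $L$. A schedule is \emph{reduced} if $\sigma_t\neq\sigma_{t+1}$ for all $t$. The best responses of a player depend only on the other players. Hence an immediate repetition offers her the same choice again, and a statement about the states of all runs can be proved after deleting such repetitions.

\begin{definition}[Liveness and Fairness]
A schedule is $T$-live if every $T$ consecutive steps activate all the players; this holds vacuously if $T>L$. It is perfectly fair if it is a concatenation of permutations of $[n]$, called coverings.
\end{definition}

Up to a factor $2$ in $T$, the first notion is the $T$-Minimum Liveness Condition of \cite{FMS11}. The second one is their $(n,1)$-Fairness Condition, and it implies $2n$-liveness.

\begin{definition}[Families of Schedules]
A family consists of an infinite schedule $\sigma^n$ on $[n]$ for each $n\geq2$. It is
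\begin{itemize}
\item live, if $\sigma^n$ is $T(n)$-live for some polynomial $T$;
\item explicit, if the first $t$ entries of $\sigma^n$ are computable in time polynomial in $n$ and $t$;
\item $\alpha$-efficient, if there is a polynomial $p$ such that, for every linear congestion game $\G$ with $n$ players and every initial state, the canonical run along $\sigma^n$ reaches a state of cost at most $\alpha\cdot\opt$ within $p(\|\G\|)$ steps.
\end{itemize}
\end{definition}

\begin{definition}[Complexity of a Schedule]
Given a schedule $\sigma$ of length $L$, a player $i$ and $0\leq t\leq L$, let $\nxt(i,t)$ be the first step after $t$ that activates $i$, or $L+1$ if there is none. The complexity $\chi(\sigma)$ is the minimum number of gates, inputs included, of a Boolean circuit of fan-in two computing $\nxt$, with all numbers written in binary.
\end{definition}

We say that \emph{$\EE$ requires exponential (nondeterministic) circuits} if there are $\delta>0$ and a language decidable in time $2^{O(\ell)}$ on inputs of length $\ell$ that, for all large $\ell$, has no (nondeterministic) circuit of size $2^{\delta\ell}$. We use the following two results.

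\begin{proposition}[\cite{IW97}]\label{prop:iw}
If $\EE$ requires exponential circuits, then $\mathsf{P}=\mathsf{BPP}$.
\end{proposition}

\begin{proposition}[\cite{SU05}, following \cite{MV05}]\label{prop:su}
If $\EE$ requires exponential nondeterministic circuits, then there is an algorithm that, given $d$, outputs in time polynomial in $d$ a nonempty list of strings of $\{0,1\}^d$ with the following property. For every nondeterministic circuit of size at most $d$, the fraction of the list that it accepts is within $1/d$ of the fraction of $\{0,1\}^d$ that it accepts.
\end{proposition}

\section{The Impact of Predictability}\label{sec:predict}

In Subsection \ref{sub:ub} we show that a schedule that no small game can predict reaches the price of anarchy. In Subsection \ref{sub:lb} we show that a game that knows the schedule can stay away from it.

\subsection{Upper bound}\label{sub:ub}

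We combine the usual analysis of the largest gain rule \cite{AAEMS08,R15} with a counting argument of the kind used for universal traversal sequences \cite{AKLLR79}. Fix an integer $r\geq\max\{n,4\}$. A state $S$ is \emph{stable} if the gains of the players add up to at most $C(S)/r$. A step is a \emph{hit} if it starts in an unstable state and activates a player of maximum gain.

\begin{lemma}\label{lem:hits}
In a game of size at most $r$, stable states have cost at most $(5/2+8/r)\opt$, and every run contains at most $3r^3$ hits.
\end{lemma}
\begin{proof}
By (\ref{eq:smooth}), the gains add up to at least $\frac23C(S)-\frac53\opt$. A stable state therefore satisfies $C(S)\leq\frac52(1-\frac{3}{2r})^{-1}\opt\leq(\frac52+\frac8r)\opt$.

A hit lowers the potential by at least $C(S)/(rn)\geq\Phi(S)/r^2$, and no step raises it. Initially $\Phi\leq n^2\sum_e(a_e+b_e)<2^{3r}$. After $3r^3$ hits the potential is an integer smaller than $2^{3r}\exp(-3r)<1$. From then on all costs are zero and all states are stable.
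\qed
\end{proof}

A \emph{word} is a sequence of $64r^5$ blocks of $\lceil\log n\rceil$ bits. Each block, read modulo $n$, names a player $j$ and stands for the covering $j,j+1,\ldots,n,1,\ldots,j-1$. A word is \emph{bad} if, for some game with $n$ players and size at most $r$ and for some initial state, at least $64r^4$ of its coverings start in an unstable state of the canonical run.

\begin{lemma}\label{lem:bad}
At most a fraction $1/r$ of the words are bad, and bad words are recognized by a nondeterministic circuit of size polynomial in $r$.
\end{lemma}
\begin{proof}
Fix a game and an initial state, and draw the word uniformly. Given the past, a covering that starts in an unstable state begins with a hit with probability at least $1/(2n)\geq1/(2r)$. By Lemma \ref{lem:hits}, the probability of having $64r^4$ such coverings is at most the probability that a binomial variable with $64r^4$ trials and mean $32r^3$ is at most $3r^3$. By the Chernoff bound this is at most $\exp(-4r^3)$. There are at most $2^{r+1}r^n\leq2^{3r^2}$ choices of the game and of the state, and $2^{3r^2}\exp(-4r^3)\leq1/r$. The circuit guesses the game and the state and simulates the canonical run.
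\qed
\end{proof}

\begin{theorem}\label{thm:ub}
There is a perfectly fair family that is $(5/2+\epsilon)$-efficient for every $\epsilon>0$. More precisely, $\sigma^n$ is divided into consecutive stages, one for each $r\geq\max\{n,4\}$, and stage $r$ ends within $r^{O(1)}$ steps. In every canonical run of a linear congestion game of size at most $r$, all but a fraction $3/r$ of the coverings of stage $r$ start in a state of cost at most $(5/2+8/r)\opt$. If $\EE$ requires exponential nondeterministic circuits, the family can be chosen to be explicit.
\end{theorem}
\begin{proof}
Stage $r$ is the concatenation of a nonempty list of $r^{O(1)}$ words, at most a fraction $2/r$ of which are bad. By Lemma \ref{lem:bad}, a single word that is not bad will do. Under the hypothesis, we obtain such a list in polynomial time by applying Proposition \ref{prop:su}, with $d\geq r$ a polynomial bound on the size of the circuit of Lemma \ref{lem:bad}, and truncating the strings to the length of a word.

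Whatever the state in which it begins, a word that is not bad has less than a fraction $1/r$ of its coverings starting in unstable states. Lemma \ref{lem:hits} now gives the claim on stage $r$, and efficiency follows by taking $r=\max\{\|\G\|,4,\lceil8/\epsilon\rceil\}$.
\qed
\end{proof}

\subsection{Lower bound}\label{sub:lb}

The proof is structured as follows. Lemma \ref{lem:path} describes a game with many costly states that are connected by indifferent best responses. Lemmata \ref{lem:triples}--\ref{lem:stacks} show that, knowing the schedule, one can break ties so as to remain among these states. Lemmata \ref{lem:pairwise} and \ref{lem:enforce} then force the players to break ties in the desired way. We prove the last two in a general form, because Section \ref{sec:explicit} relies on them as well.

The \emph{path game} has parameters $2\leq K\leq N\leq n$. There are $N$ \emph{main} players, and each other player has only the empty strategy. Let $Q=3N+K-2\geq3N$. The resources are divided into $N+K$ \emph{cells} of $Q$ resources each, all with delay $f(x)=x$. A main player may choose the union of any two distinct cells. She also has a \emph{solo} strategy, consisting of three resources from every cell. The solo strategies are pairwise disjoint, and so
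\begin{equation}\label{eq:opt}
\opt\leq3N(N+K).
\end{equation}

We view a player using two cells as an edge between them. In a \emph{path state}, all main players are edges, and they form $K$ vertex-disjoint paths, each with at least one edge, that cover all the cells. An \emph{end player} is the first or the last edge of a path. An \emph{end move} of such a player consists either in keeping her strategy or, if her path has at least two edges, in keeping the cell that she uses alone and pairing it with any cell used by exactly one other player. In other words, she may detach from her path and attach to an end of any path. The result is again a path state.

\begin{lemma}\label{lem:path}
In a path state $S$, every end move is a best response, and
\[
\frac{C(S)}{\opt+1}\ \geq\ \lambda(N,K):=\frac{(3N+K-2)(4N-2K)}{3N(N+K)+1}.
\]
\end{lemma}
\begin{proof}
Remove an end player. The congestions of the cells then add up to $2(N-1)$, so her solo strategy would cost $3(2(N-1)+N+K)=3Q$. If she was a path by herself, her strategy costs $2Q$, and no pair of cells costs less. Otherwise exactly one cell is empty. Every pair of cells then costs at least $3Q$, and every end move costs exactly $3Q$.

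In $S$ there are $2K$ cells of congestion $1$ and $N-K$ cells of congestion $2$. Thus $C(S)=Q(4N-2K)$, and the claim follows from (\ref{eq:opt}).
\qed
\end{proof}

Notice that $\lambda(N,K)\geq4-O(K/N)$. Our task is to keep the players on few paths, in such a way that each of them is at an end whenever she is activated. Paths of three players can follow any schedule.

\begin{lemma}\label{lem:triples}
If $N=3K$, then along every schedule the path game has a run consisting of path states.
\end{lemma}
\begin{proof}
Split the main players into triples, each forming a path. We maintain that in each triple the next member to be activated is an end player, and we choose the initial state accordingly. When a player is activated, the other two members form a path with two edges. She attaches next to the one that will be activated later, or next to either one if neither will be activated again. That member becomes the middle edge, and is not the next to move.
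\qed
\end{proof}

We now obtain $K=o(N)$. Fix a schedule of length $L$ and an integer $z$ such that
\begin{equation}\label{eq:z}
z\geq3,\qquad z\geq\log L+2,\qquad z^{12}\leq n,
\end{equation}
and let $N=z^{12}$ and $K=2(z+1)z^{10}$. A \emph{window} is a set of consecutive steps.

\begin{lemma}\label{lem:sample}
There are a set $M$ of $N$ players and disjoint sets $A_0,\ldots,A_z\subseteq M$, each of size $2z^{10}$, with the following property. Every window that activates at least $z^{10}$ distinct players of $M$ activates
\begin{itemize}
\item[(a)] at least $n/(2z^2)$ distinct players overall, and
\item[(b)] at least $2z^6$ distinct players of each $A_\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $M$, and then the sets $A_\ell$, uniformly at random. Let $U$ be the set of players activated in a given window. We apply Hoeffding's inequality for sampling without replacement \cite{H63}. If $|U|<n/(2z^2)$, then $|U\cap M|$ has mean less than $z^{10}/2$, and it reaches $z^{10}$ with probability at most $\exp(-z^8/2)$. Given $M$ with $|U\cap M|\geq z^{10}$, each $|U\cap A_\ell|$ has mean at least $2z^8$, and it is smaller than $z^8$ with probability at most $\exp(-z^6)$; notice that $z^8\geq2z^6$. There are at most $L^2\leq4^z$ windows, and $4^z(z+2)\exp(-z^6)<1$.
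\qed
\end{proof}

\begin{lemma}\label{lem:stacks}
Under (\ref{eq:z}), the path game with set of main players $M$ and $K=2(z+1)z^{10}$ has a run along the given schedule consisting of path states.
\end{lemma}
\begin{proof}
Call the $K$ players of $A_0\cup\cdots\cup A_z$ \emph{anchors}, and the other main players \emph{regular}. Each path will contain exactly one anchor, as an end player. The rest of the path, read starting from the anchor, is her \emph{stack}. The following are end moves: an anchor or a player on top of a stack stays where she is; a player on top of a stack goes to the top of another one; an anchor reverses her stack by attaching to the opposite end. Reversing an empty stack means staying. It suffices to use these moves so that every regular player is on top of a stack whenever she is activated. This is a variant of the stack and queue layout problems for ordered graphs \cite{HR92}.

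\emph{Gaps and classes.} The activation times $t_1<\cdots<t_m$ of a regular player divide $\{0,\ldots,L\}$ into her \emph{gaps} $[0,t_1),[t_1,t_2),\ldots,[t_m,L+1)$. The \emph{level} of $c\in\{1,\ldots,L\}$ is the largest $\ell$ such that $2^\ell$ divides $c$, which is at most $z-2$. The level of $0$ is $z-1$. Between two numbers of equal level there is one of higher level. Hence each gap has a unique element of maximum level, its \emph{center}, and two gaps with different centers of the same level are disjoint. The \emph{class} of $c$ is the set of gaps with center $c$. It contains at most one gap of each player.

\emph{Batches.} We divide the class of a number $c\geq1$ of level $\ell$ into \emph{batches}, and give each batch its own anchor from $A_\ell$. Sort the gaps $[p,q)$ of the class by their starting times $p$, which are distinct. Each of the last $z^{10}$ gaps, or each gap if there are fewer, forms a batch by itself.

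If other gaps remain, we repeatedly extract from them, as a batch, a longest subsequence in which $q$ is monotone. Among $m$ gaps, such a subsequence has at least $\sqrt m$ elements \cite{ES35}. Since $\sqrt{m-\sqrt m}\leq\sqrt m-1/2$, we obtain at most $2\sqrt N=2z^6$ batches. The window from the first starting time of the last $z^{10}$ gaps up to $c$ activates at least $z^{10}$ distinct main players. By Lemma \ref{lem:sample}(b), we can give the extracted batches distinct anchors of $A_\ell$ that are activated in this window. If in a batch the values of $q$ are nondecreasing and not all equal, the first activation of its anchor in the window is its \emph{turning time} $\theta$. Every gap of that batch satisfies
\begin{equation}\label{eq:turn}
p<\theta\leq c<q.
\end{equation}
At least $z^{10}$ anchors of $A_\ell$ are left, and they serve the singleton batches formed at the beginning.

The class of $0$ consists of the first gap of every regular player. It is a single batch, with an anchor from $A_{z-1}$. In the initial state all regular players are on the stack of this anchor, those activated earlier being nearer to the top.

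\emph{Phases.} Let $\phi_0=0$. If $\phi_k<L$, let $\phi_{k+1}$ be the first time by which $z^{10}$ distinct main players have been activated after $\phi_k$, or $L$ if there is no such time. \emph{Phase $k$} is the window $(\phi_k,\phi_{k+1}]$. The run is defined by three rules.
\begin{enumerate}
\item At her last activation in a phase, a regular player goes on top of the stack of the anchor assigned to the gap that is starting.
\item At her first activation in a phase, if it is not also the last one, she is \emph{parked}: if she is the $j$-th distinct regular player activated in the phase, she goes to the stack of the $j$-th anchor of $A_z$.
\item At the turning time of a batch, its anchor reverses her stack.
\end{enumerate}
At every other step the mover stays where she is.

We check, by induction on time, that an activated regular player is on top of a stack. A parked player is alone on her stack, because the stacks of $A_z$ are emptied within each phase. A player who is not parked is on the stack assigned to her current gap, and has been there since the start of that gap. Different batches with the same anchor have different centers of the same level, so their gaps are disjoint. Hence a stack holds players of only one batch at a time and, by (\ref{eq:turn}), a turning time affects only its own batch.

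For the class of $0$ the claim now follows from the initial order. In any other batch, all players who enter the stack do so by time $c$, in order of $p$, and leave it after time $c$. If $q$ is nonincreasing, they are due to leave in the reverse order of arrival, that is, from the top. Otherwise they are due to leave in order of arrival, and by (\ref{eq:turn}) the stack is reversed exactly once, after all arrivals and before all departures. Equal values of $q$ occur only for $q=L+1$, and these players never leave.
\qed
\end{proof}

It remains to enforce these runs. We do so for every run that the players could produce by cooperating in the following restricted way.

\begin{definition}[$T$-Protocol]
In a $T$-protocol of size $\rho$ for a game $\G_0$, each player $i$ has a register, with a prescribed initial value, holding a strategy of $\Sigma_i$ and one of $\rho$ auxiliary values. The player activated at time $t$ knows only her name $i$ and $t\bmod16T$. She asks six queries, each of which may depend on the previous answers. A query is a function $\varphi$ from pairs (player, register value) to $\{0,\ldots,\rho\}$, and its answer is $\sum_{j\neq i}\varphi(j,v_j)$, where $v_j$ is the register of $j$. She then overwrites her register with a function of what she knows. The protocol produces the states $S^0,\ldots,S^L$ if the strategies in the registers after step $t$ form $S^t$.
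\end{definition}

Notice that the mover cannot read her own register, just as a best response does not depend on the mover's current strategy. Let $X_i$ be the set of tuples $x=(v,y_1,\ldots,y_6)$, where $v$ is a register value of $i$ and $y_1,\ldots,y_6\in\{0,\ldots,n\rho\}$.

\begin{lemma}\label{lem:pairwise}
For every $T$-protocol there are functions $h^\tau_{ij}:X_i\times X_j\rightarrow\{0,\ldots,(n\rho)^{O(1)}\}$, for $i\neq j$ and $\tau\in\Z_{16T}$, with the following property. Given the tuples $x_j$ of the other players, $\sum_{j\neq i}h^\tau_{ij}(x,x_j)$ has a unique minimizer $x$. It consists of the value written and the answers received by $i$ when she is activated at a time congruent to $\tau$.
\end{lemma}
\begin{proof}
Let $\varphi_k$ be the $k$-th query that $i$ asks after answers $y_1,\ldots,y_{k-1}$, and let $F(y)$ be the value that she finally writes. Define both arbitrarily for impossible answers. With $Z=n^3\rho^2+1$, set
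\[
h^\tau_{ij}(x,x_j)=\mathbf{1}[v\neq F(y)]+\sum_{k=1}^6Z^{6-k}\bigl(y_k-(n-1)\varphi_k(j,v_j)\bigr)^2 .
\]
For every $y$, the best choice is $v=F(y)$. The sum over $j\neq i$ of the $k$-th square is at most $Z-1$. It equals $(n-1)\bigl(y_k-\sum_{j\neq i}\varphi_k(j,v_j)\bigr)^2$ plus a quantity that does not depend on $y_k,\ldots,y_6$. If $y_k$ is the first wrong answer, correcting it saves at least $Z^{6-k}$, whereas the later terms add up to at most $Z^{6-k}-1$. Hence all answers are correct in a minimizer.
\qed
\end{proof}

The functions $h^\tau_{ij}$ depend on time and need not have a potential. The next lemma removes both obstacles. Players carry time stamps, and in each pair only the function of the more recent player is charged. The stamps are pulled forward by a chain of counters, each moving at half the speed of the previous one. Exponentially long local search on chains is known \cite{KCJ20}, as are simulations of machines by game dynamics \cite{MS09}. What we need in addition is that the chain never delays a single step, under any $T$-live order.

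\begin{lemma}\label{lem:enforce}
Let $\sigma$ be a reduced $T$-live schedule of length $L\leq2^nT$. Let $S^0,\ldots,S^L$ be a run along $\sigma$ of a linear congestion game $\G_0$, produced by a $T$-protocol of size $\rho$. Then there are a linear congestion game $\G$ with the same players, of size polynomial in $\|\G_0\|$, $T$ and $\rho$, and an initial state such that, in every run of $\G$ from it along $\sigma$, the state at time $t$ has approximation ratio at least $C(S^t)/(\opt(\G_0)+1)$.
\end{lemma}
\begin{proof}
Let $W=4T$ and $P=16T$, and write $\langle a\rangle\in\{0,\ldots,P-1\}$ for the residue of $a$ modulo $P$. A \emph{label} of player $i$ is a tuple $(x_i,\tau_i,\pi_i,u_i)$, consisting of $x_i\in X_i$, a stamp $\tau_i\in\Z_P$, a pointer $\pi_i\in[n]\setminus\{i\}$ and a counter $u_i\in\Z_P$. We put $u_{n+1}=0$. Let $V$ be the number of violated constraints among
\begin{equation}\label{eq:constraints}
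\langle\tau_i-u_1\rangle\leq W,\qquad
\langle u_i-2u_{i+1}\rangle\leq W,\qquad
\langle\tau_{\pi_i}-\tau_i+1\rangle\leq W\qquad(i\in[n]).
\end{equation}
With $w_1=n+1$ and $w_{i+1}=2w_i+1$, define
\[
D=-\sum_i\langle\tau_i-u_1\rangle-\sum_iw_i\langle u_i-2u_{i+1}\rangle,\qquad
H=\sum_{i\neq j}\mathbf{1}\bigl[1\leq\langle\tau_i-\tau_j\rangle\leq W\bigr]\,h^{\tau_i}_{ij}(x_i,x_j).
\]
Let $\Psi=B_2V+B_1D+H$, where the integer $B_1$ exceeds the range of $H$ and the integer $B_2$ exceeds the range of $B_1D+H$. Minimizing $\Psi$ means minimizing $(V,D,H)$ lexicographically, and polynomially many bits suffice for $B_1$ and $B_2$. Whenever stamps and counters are represented by integers such that all $\tau_i-u_1$ and $u_i-2u_{i+1}$ lie in $[0,W]$, the choice of the weights gives
\begin{equation}\label{eq:drive}
D=-\sum_i\tau_i-\sum_iu_i .
\end{equation}

\emph{The intended labels.} We describe stamps and counters as integers. Initially they are all $0$, the pointers are arbitrary, and each $x_i$ contains the initial register of $i$. At step $t$, player $i=\sigma_t$ updates $x_i$ according to the protocol and sets $\tau_i=t$ and $\pi_i=\sigma_{t-1}$; for $t=1$ any pointer is allowed. If $i=1$ she sets $u_1=\min_{j\neq1}\tau_j$, and otherwise she sets $u_i=\lfloor u_{i-1}/2\rfloor$.

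These integers never decrease, so $u_1\leq\tau_i$ and $2u_{i+1}\leq u_i$ always hold. By liveness, after step $t$ we have $t-T<\tau_i\leq t$ for all $i$. We claim that also
\begin{equation}\label{eq:speed}
t/2^{i-1}-2T\leq u_i\leq t/2^{i-1}\qquad(i\in[n]).
\end{equation}
For $i=1$, the counter was set less than $T$ steps ago to a stamp that was then less than $T$ steps old. For $i<n$, the counter $u_{i+1}$ was set at a time $t'\in(t-T,t]$, possibly $t'=0$. By induction it is at most $t/2^i$ and at least $(t'/2^{i-1}-2T-1)/2\geq t/2^i-2T$. This proves (\ref{eq:speed}).

It follows that $\tau_i-u_1\leq2T$, that $u_i-2u_{i+1}\leq4T$ for $i<n$, and that $u_n\leq L/2^{n-1}\leq2T$. Moreover $0\leq\tau_{\pi_i}-\tau_i+1\leq T$. Thus all the expressions in (\ref{eq:constraints}) lie in $[0,W]$ as integers, and $V=0$ at all times.

\emph{The intended label minimizes $\Psi$.} Suppose that the labels are the intended ones up to time $t-1$. Let $(x,\tau,\pi,u)$ be any label of $i=\sigma_t$ for which $V=0$. By (\ref{eq:constraints}) we can represent $u$ by an integer in $[2u_{i+1},2u_{i+1}+W]$, which differs from the old counter by at most $W$.

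If $i\geq2$, the integer $u_{i-1}-2u$ lies in $[-2W,3W]$ and has residue at most $W$. Since $P=4W$, it lies in $[0,W]$, and so $u\leq\lfloor u_{i-1}/2\rfloor$. If $i=1$, then for $j\neq1$ the integer $\tau_j-u$ lies in $[-W,2W]$, hence in $[0,W]$, and so $u\leq\min_{j\neq1}\tau_j$.

In both cases the stamps of the other players lie in $[u_1,u_1+W]$, where $u_1$ is the value after the move, and we can represent $\tau$ in the same interval. Then $\tau_\pi-\tau+1>-W$, so the third constraint forces this integer to be nonnegative. Hence $\tau\leq\tau_\pi+1\leq t$.

Therefore neither $\tau$ nor $u$ exceeds its intended value, and by (\ref{eq:drive}) only the intended values minimize $D$. Given $\tau=t\geq2$, the third constraint forces $\pi=\sigma_{t-1}$. Finally, $1\leq t-\tau_j\leq T$ for all $j\neq i$. The terms of $H$ involving $i$ thus add up to $\sum_{j\neq i}h^{\tau}_{ij}(x,x_j)$, and by Lemma \ref{lem:pairwise} only the intended $x$ minimizes them.

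\emph{The game.} Each term of $\Psi$ depends on the labels of at most two players, once the third constraint is split according to the value of $\pi_i$. Up to an additive constant we can then write $\Psi=\sum_{i<j}\psi_{ij}(l_i,l_j)$, where $l_i$ is the label of $i$ and the values $\psi_{ij}(l_i,l_j)=\psi_{ji}(l_j,l_i)$ are nonnegative integers. Let $R(l_i)=\sum_{j\neq i}\sum_{l_j}\psi_{ij}(l_i,l_j)$, and let $R$ be one more than the maximum of these numbers.

In $\G$, player $i$ has a strategy for each label $l_i$. It contains
\begin{itemize}
\item the resources of the strategy of $\G_0$ stored in $l_i$, with all delays of $\G_0$ multiplied by $2nR$;
\item for each label $l_j$ of each player $j\neq i$, a resource with delay $f(x)=\psi_{ij}(l_i,l_j)\,x$ that belongs only to $l_i$ and $l_j$;
\item a private resource with delay $f(x)=(R-R(l_i))\,x$.
\end{itemize}
The size of $\G$ is as claimed. If $S$ is the state of $\G_0$ stored in the labels, player $i$ pays
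\[
2nR\,c_i(S)+R+\sum_{j\neq i}\psi_{ij}(l_i,l_j).
\]
The intended label minimizes the first term, because $S^0,\ldots,S^L$ is a run of $\G_0$. It is also the only minimizer of the last term, apart from the free pointer at $t=1$. By induction, every run of $\G$ follows the intended labels, and its cost at time $t$ is at least $2nR\,C(S^t)$. Since the last two terms add up to at most $2R$, we have $\opt(\G)\leq2nR\,(\opt(\G_0)+1)$.
\qed
\end{proof}

\begin{theorem}\label{thm:any}
For every $n\geq9$ and every schedule $\sigma$ on $[n]$ of finite length $L$, there are a linear congestion game of size polynomial in $n$ and $L$ and an initial state such that all states of all runs from it along $\sigma$ have approximation ratio at least $\max\{2.58,\ 25/9-O(1/n)\}$. If $L\leq2^{n^{1/13}}$, the ratio can be made at least $4-O(n^{-1/12})$.
\end{theorem}
\begin{proof}
We may assume that $\sigma$ is reduced. It is $T$-live for $T=L+1$. In a $T$-protocol the mover then knows $t$, so every run is produced by a protocol of size $1$ that ignores its queries.

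Apply Lemmata \ref{lem:path} and \ref{lem:enforce} to the run of Lemma \ref{lem:triples} with $K=\lfloor n/3\rfloor\geq3$. The ratio is at least $\lambda(3K,K)=(100K^2-20K)/(36K^2+1)$. This is increasing in $K$, equals $840/325>2.58$ for $K=3$, and is $25/9-O(1/K)$. For the second claim, use the run of Lemma \ref{lem:stacks} with $z=\lfloor n^{1/12}\rfloor$. For large $n$ this choice satisfies (\ref{eq:z}), and $K/N=O(1/z)$.
\qed
\end{proof}

In particular, the dependence on the size of the game in Theorem \ref{thm:ub} cannot be replaced by any function of $n$ and $\epsilon$.

\section{Explicit Schedules}\label{sec:explicit}

The games of Theorem \ref{thm:any} are larger than the schedule, so they do not rule out efficiency. In this section we show that, if the schedule has low complexity, the run of Lemma \ref{lem:stacks} is produced by a protocol whose size does not depend on $L$. Thanks to parking, there are only $O(N)$ changes of strategy in a phase, however long and unfair it is. On the other hand, by Lemma \ref{lem:sample}(a), a phase activates many more than $N$ players when $z$ is a small power of $n$. These players will compute the changes of the next phase, one gate each.

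\begin{lemma}\label{lem:circuit}
Suppose that (\ref{eq:z}) holds and that $\chi(\sigma)\leq z$. The run of Lemma \ref{lem:stacks} can be chosen so that a single circuit of size $z^{O(1)}$, given $\phi_k<L$ and the strategies of the main players at time $\phi_k$, computes $\phi_{k+1}$, their strategies at time $\phi_{k+1}$, and the list of all pairs (time, new strategy) describing the at most $4N$ changes of strategy in phase $k$.
\end{lemma}
\begin{proof}
Names of players and times have $O(z)$ bits, and the sets $M$ and $A_\ell$ are hardwired. It suffices to give an algorithm running in time $z^{O(1)}$ with calls to $\nxt$. The last activation of $i$ up to time $t$, or $0$ if there is none, is the least $t'\geq0$ with $\nxt(i,t')>t$, and is found by binary search. Hence we can compute the gap of any regular player that contains a given time, and its center. Given $c$, we obtain its class by examining the gaps that contain $c$. We then obtain its batches, anchors and turning times, making all the free choices of Lemma \ref{lem:stacks} by fixed polynomial time rules.

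We find $\phi_{k+1}$ by sorting the values $\nxt(i,\phi_k)$ for $i\in M$. We compute the first and the last activation in the phase of each regular player. We also compute the batches of the at most $2N$ gaps that contain $\phi_k$ or $\phi_{k+1}$. This determines all applications of rules 1 and 2, since a gap starting at a last activation contains $\phi_{k+1}$. Rule 3 has an effect only if the stack contains a player. Such a player is not parked, so her current gap contains $\phi_k$ or $\phi_{k+1}$, and the batch is among those computed. We sort these at most $4N$ times, discard duplicates, and carry out the moves in order.
\qed
\end{proof}

\begin{lemma}\label{lem:protocol}
There is an absolute constant $\gamma\in(0,1)$ such that the following holds for all large $n$. If $\sigma$ is reduced and $T$-live and $\chi(\sigma)\leq n^\gamma$, then $z=\lceil n^\gamma\rceil$ satisfies (\ref{eq:z}), and the run of Lemma \ref{lem:circuit} is produced by a $T'$-protocol of size $(nT)^{O(1)}$, where $T'=\min\{T,L+1\}$.
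\end{lemma}
\begin{proof}
Since $\sigma$ is $T'$-live, we assume $T=T'$. Inputs count as gates, so $z\geq\chi(\sigma)\geq\log L+2$. Hence (\ref{eq:z}) holds for $\gamma<1/12$ and large $n$. Let $P=16T$. By liveness, every phase has at most $T$ steps.

\emph{The program.} We turn the circuit of Lemma \ref{lem:circuit} into a sequence of $J$ instructions, which is executed once for each phase. Each instruction applies a fixed function to two earlier results, of the same or of the previous execution, and returns one of $(nT)^{O(1)}$ values. The first instructions evaluate the gates, taking as inputs the outputs of the previous execution. Further instructions reduce times modulo $P$ and pack bits together. In this way, one designated instruction of execution $k$ returns $\phi_{k+1}\bmod P$. Each change of strategy in phase $k$ is returned, as an \emph{order} $(t\bmod P,\text{new strategy})$, by exactly one of $4N$ designated instructions, and the unused ones return a null value. We have $J=z^{O(1)}$ with an absolute exponent, so we can fix $\gamma$ such that, for large $n$,
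\begin{equation}\label{eq:workers}
2J\leq n/(2z^2).
\end{equation}

\emph{Memory.} A register has a private part, which includes the strategy and is encoded as an integer, a public part, a checksum, and the time modulo $P$ at which it was written. Initially one player other than $\sigma_1$ has time $0$, and all the others have time $-1$. We maintain that the checksum of the most recently written register is the sum of all $n$ private parts.

At step $t$ all times lie in $[t-T-1,t-1]$. Since $\sigma$ is reduced, exactly one of the other players has time $t-1$. With her first query the mover reads the public part and the checksum of that player. With the second one she obtains the sum of the private parts of the others, and so recovers her own private part. She will write the correct new checksum and time. We may therefore assume that each player remembers her private part, and that the public part is handed from each mover to the next.

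Besides the strategy, a private part contains a \emph{note}. A note is either blank or a triple consisting of the number of an execution modulo $P$, the number of an instruction, and its result. A result stored in exactly one note can be fetched with one query, by letting $\varphi$ encode the result on matching notes and vanish on all the others. During phase $k$, the public part holds $k\bmod P$, $\phi_{k+1}\bmod P$, and the number of instructions of execution $k+1$ performed so far. Initially $k=0$, this number is $0$, the results of execution $0$ are stored in the notes of $J$ distinct players, and the other notes are blank.

\emph{A step.} The mover at time $t$ proceeds as follows.
\begin{enumerate}
\item If $t\equiv\phi_{k+1}+1\pmod P$, she increases $k$ by one, fetches the end of the new phase, and resets the number of performed instructions to $0$.
\item If some note of execution $k$ holds an order for time $t\bmod P$, she adopts the strategy in it. Otherwise she keeps her strategy.
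\item She erases her note unless it belongs to execution $k$ or $k+1$. If her note is now blank and execution $k+1$ is unfinished, she fetches the two operands of its next instruction, stores the result in her note, and increases the number of performed instructions.
\end{enumerate}
This takes at most six queries in total, and registers and queries take $(nT)^{O(1)}$ values.

\emph{Correctness.} The residues cause no ambiguity. Times are compared only within a phase and the step following it. A note of execution $k'$ is erased at the first activation of its holder after phase $k'$, hence within $T$ steps and within $T$ phases. So during phase $k$ all notes belong to executions in $[k-T,k+1]$.

We show by induction that, when phase $k$ begins, each result of execution $k$ is in exactly one note. These notes are kept throughout the phase, as are those of execution $k+1$. Hence all orders of phase $k$ are obeyed and all fetches succeed. If phase $k$ is not the last one, it activates $z^{10}$ distinct main players. By Lemma \ref{lem:sample}(a) and (\ref{eq:workers}), it activates at least $2J$ distinct players, and at least $J$ of them hold no note of execution $k$. At her first activation in the phase, such a player holds no note of execution $k+1$ either, because that execution starts in this phase. She therefore performs an instruction, unless none is left. Thus execution $k+1$ is complete by time $\phi_{k+1}$.
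\qed
\end{proof}

\begin{theorem}\label{thm:succinct}
There is an absolute constant $\gamma>0$ such that the following holds for all large $n$. For every finite, reduced and $T$-live schedule $\sigma$ on $[n]$ with $\chi(\sigma)\leq n^\gamma$, there are a linear congestion game of size $(nT)^{O(1)}$ and an initial state such that all states of all runs from it along $\sigma$ have approximation ratio at least $4-O(n^{-\gamma})$. The hidden constants are absolute; in particular, they do not depend on the length of $\sigma$.
\end{theorem}
\begin{proof}
We have $L\leq2^{\chi(\sigma)}\leq2^n$, and the path game has size polynomial in $n$. Apply Lemma \ref{lem:enforce} to the protocol of Lemma \ref{lem:protocol}. By Lemma \ref{lem:path}, the ratio is at least $\lambda(N,K)$, where $K/N=O(1/z)=O(n^{-\gamma})$.
\qed
\end{proof}

This covers every reduced live schedule whose activation times are given by a simple formula, such as cyclic orders and back-and-forth sweeps.

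\begin{corollary}\label{cor:formula}
Consider a live family of reduced schedules in which the first activation of player $i$ after time $t$ is computable in time polynomial in $\log n$ and $\log(t+2)$. There is $\delta>0$ such that, for all large $n$, some linear congestion game of size polynomial in $n$ has an initial state from which all runs along $\sigma^n$ stay at ratio at least $4-o(1)$ for $2^{n^\delta}$ steps.
\end{corollary}
\begin{proof}
The prefix of length $\lceil2^{n^\delta}\rceil$ has complexity $n^{O(\delta)}$. For small $\delta$, Theorem \ref{thm:succinct} applies.
\qed
\end{proof}

An explicit family may spend time polynomial in $t$, rather than in $\log t$, and by Theorem \ref{thm:ub} this is enough under a standard hypothesis. We can now prove that a hypothesis of this kind is unavoidable.

\begin{theorem}\label{thm:barrier}
If an explicit and live family of schedules is $\alpha$-efficient for some constant $\alpha<4$, then $\EE$ requires exponential circuits. In particular, $\mathsf{P}=\mathsf{BPP}$.
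\end{theorem}
\begin{proof}
Let $T$ and $p$ be the polynomials witnessing liveness and efficiency, taken with nonnegative integer coefficients. Fix an integer $b$ such that, for large $n$, the games of Theorem \ref{thm:succinct} for $T(n)$-live schedules have size at most $n^b$. Let $L=p(n^b)$. Delete the immediate repetitions from $\sigma^n$, and let $\hat\sigma^n$ consist of the first $L$ remaining entries. This schedule is reduced and $T(n)$-live. It is determined by the first $L\cdot T(n)$ entries of $\sigma^n$, and so it is computable in time polynomial in $n$.

Suppose that $\chi(\hat\sigma^n)\leq n^\gamma$ for a large $n$. Theorem \ref{thm:succinct} gives a game $\G$ of size at most $n^b$ and an initial state from which the ratio stays above $\alpha$ along $\hat\sigma^n$. It then stays above $\alpha$ during the first $L\geq p(\|\G\|)$ steps of $\sigma^n$, contradicting efficiency. Hence $\chi(\hat\sigma^n)>n^\gamma$ for all large $n$.

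Let $g_n(i,t,j)$ be the $j$-th bit of $\nxt(i,t)$ for $\hat\sigma^n$, and $0$ on invalid arguments. The function $g_n$ has at most $\kappa\log n$ input bits for an integer constant $\kappa$, and is computable in time polynomial in $n$. Since $O(\log n)$ copies of a circuit for $g_n$ compute $\nxt$, every circuit for $g_n$ has size more than $n^{\gamma/2}$ when $n$ is large.

Define a language as follows: on an input of length $\ell\geq\kappa$, set $n=2^{\lfloor\ell/\kappa\rfloor}$ and evaluate $g_n$ on the prefix of the appropriate length. This takes time $2^{O(\ell)}$. For all large $\ell$, the language has no circuit of size $2^{\gamma\ell/(3\kappa)}$. The last claim follows from Proposition \ref{prop:iw}.
\qed
\end{proof}

\section{Conclusion and Extensions}\label{sec:conclusion}
Fairness brings best response dynamics in linear congestion games within a constant factor of the price of anarchy \cite{FFM12,FMS11}. We have shown what it takes to remove this factor. Under a fixed tie-breaking rule, deterministic schedules that approach the price of anarchy in polynomial time exist, and they can be perfectly fair. However, a live schedule that guarantees any constant ratio below $4$ must have activation times that are hard for circuits, and an explicit one would prove $\mathsf{P}=\mathsf{BPP}$.

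The lower bounds use only delays of the form $f(x)=ax$, so they apply to every class of delays containing these, such as polynomials of bounded degree. For higher degrees the price of anarchy exceeds $4$, and a separation from it would require a replacement for the path game.

Several questions remain open. The constant $4$ in Theorem \ref{thm:succinct} cannot be made arbitrarily large, since cyclic orders reach a constant ratio \cite{FFM12}, but we have not determined its best value. There is also a gap between the nondeterministic circuits of Theorem \ref{thm:ub} and the deterministic ones of Theorem \ref{thm:barrier}. Finally, we do not know whether Theorem \ref{thm:barrier} holds without liveness, or for symmetric games, in which fairness is not needed for a constant ratio \cite{FMS11}.

\begin{thebibliography}{99}

\bibitem{ARV08} H. Ackermann, H. R\"oglin, B. V\"ocking. On the impact of combinatorial structure on congestion games. \emph{J. ACM} 55(6), 2008.

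\bibitem{AKLLR79} R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lov\'asz, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. \emph{FOCS}, 1979.

\bibitem{AAE05} B. Awerbuch, Y. Azar, A. Epstein. The price of routing unsplittable flow. \emph{STOC}, 2005.

\bibitem{AAEMS08} B. Awerbuch, Y. Azar, A. Epstein, V. S. Mirrokni, A. Skopalik. Fast convergence to nearly optimal solutions in potential games. \emph{ACM EC}, 2008.

\bibitem{BFFM11} V. Bil\`o, A. Fanelli, M. Flammini, L. Moscardelli. Performance of one-round walks in linear congestion games. \emph{Theory Comput. Syst.} 49(1), 2011.

\bibitem{CK05} G. Christodoulou, E. Koutsoupias. The price of anarchy of finite congestion games. \emph{STOC}, 2005.

\bibitem{CMS12} G. Christodoulou, V. S. Mirrokni, A. Sidiropoulos. Convergence and approximation in potential games. \emph{Theor. Comput. Sci.} 438, 2012.

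\bibitem{ES35} P. Erd\H{o}s, G. Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.} 2, 1935.

\bibitem{FPT04} A. Fabrikant, C. H. Papadimitriou, K. Talwar. The complexity of pure Nash equilibria. \emph{STOC}, 2004.

\bibitem{FFM12} A. Fanelli, M. Flammini, L. Moscardelli. The speed of convergence in congestion games under best-response dynamics. \emph{ACM Trans. Algorithms} 8(3), 2012.

\bibitem{FMS11} A. Fanelli, L. Moscardelli, A. Skopalik. On the impact of fair best response dynamics. arXiv:1104.5642, 2011.

\bibitem{FST17} M. Feldman, Y. Snappir, T. Tamir. The efficiency of best-response dynamics. \emph{SAGT}, 2017; arXiv:2002.11461.

\bibitem{GMV05} M. X. Goemans, V. S. Mirrokni, A. Vetta. Sink equilibria and convergence. \emph{FOCS}, 2005.

\bibitem{HR92} L. S. Heath, A. L. Rosenberg. Laying out graphs using queues. \emph{SIAM J. Comput.} 21(5), 1992.

\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

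\bibitem{IW97} R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. \emph{STOC}, 1997.

\bibitem{KCJ20} A. Kaznatcheev, D. A. Cohen, P. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. \emph{J. Artif. Intell. Res.} 69, 2020.

\bibitem{KCGM22} R. Konda, R. Chandan, D. Grimsman, J. R. Marden. Optimal design of best response dynamics in resource allocation games. arXiv:2204.10364, 2022.

\bibitem{MV05} P. B. Miltersen, N. V. Vinodchandran. Derandomizing Arthur--Merlin games using hitting sets. \emph{Comput. Complexity} 14(3), 2005.

\bibitem{MS09} V. S. Mirrokni, A. Skopalik. On the complexity of Nash dynamics and sink equilibria. \emph{ACM EC}, 2009.

\bibitem{R73} R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Int. J. Game Theory} 2, 1973.

\bibitem{R15} T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62(5), 2015.

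\bibitem{SU05} R. Shaltiel, C. Umans. Simple extractors for all min-entropies and a new pseudorandom generator. \emph{J. ACM} 52(2), 2005.

\end{thebibliography}

\end{document}
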